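# Minimax Ridge Regression with Constrained Penalty Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Casella (1977) studied ridge estimators whose penalty is a random multiple of a fixed matrix. His minimax condition requires a trace to exceed twice a largest eigenvalue, and he observed that it conflicts with the penalties one would choose for numerical stability.

We allow the penalty to be any measurable function of the data with values in a prescribed closed convex cone. The model is normal, with $p\ge3$ coefficients, unknown variance and any positive definite quadratic loss. We ask when least squares can be improved at the James–Stein rate, by at least $c/(1+|\beta|^2/\sigma^2)$.

For nonresonant cones we give a necessary and sufficient condition. It is Casella's inequality, applied after each eigenvalue in an irreducible block is replaced by the largest one in that block and the resulting spectra are averaged. Nonresonance holds for every full-dimensional cone of diagonal penalties and, for almost every design, for every cone containing the ordinary ridge penalty. For rules with a continuous limiting form we obtain a second necessary and sufficient condition, valid for all cones. The two conditions can disagree.

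Finally, suppose the penalty must lie within a factor $1+\varepsilon$ of a multiple of a fixed positive definite matrix. For a fixed design and loss, the best coefficient of $|\beta|^{-2}$ in the risk improvement has exact order $1$, $\log^{-2}(1/\varepsilon)$ or $\varepsilon^b$, with an explicit $b\in(0,1)$.

## 1. Introduction

Stein (1956) showed that the usual estimator of a normal mean can be improved in three or more dimensions. Hoerl and Kennard (1970) proposed ridge regression as a way to stabilize least squares. These aims call for different penalties, and we study which constraints on the penalty leave room for Stein's improvement.

Let $Y\sim N(Z\beta,\sigma^2I_n)$, where $Z$ is $n\times p$ of rank $p\ge3$ and $m=n-p\ge1$. The loss of an estimate $a$ is $(a-\beta)'Q(a-\beta)/\sigma^2$, with $Q$ positive definite. The least squares estimator $\hat\beta$ is minimax with constant risk. For a nonnegative definite penalty $K$, the ridge estimator is

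$$\hat\beta(K)=(Z'Z+K)^{-1}Z'Y. \tag{1.1}$$

Minimax versions of (1.1) were studied by Thisted (1976), Strawderman (1978) and Casella (1977). In coordinates where $Q=I$ and $(Z'Z)^{-1}=D=\operatorname{diag}(d_i)$, Casella takes $K$ to be a random multiple of $\operatorname{diag}(a_i)$. His condition then requires

$$\sum_i a_id_i^2>2\max_i a_id_i^2. \tag{1.2}$$

Bock (1975) had found the corresponding inequality for spherically symmetric estimators. Stability suggests giving the larger $a_i$ to the larger $d_i$, and Casella pointed out that (1.2) then fails for many ill-conditioned designs.

Casella (1985) obtained minimaxity together with a lower condition number for some designs. Maruyama and Strawderman (2005) did so for all designs when $Q$ is a power of $Z'Z$, giving up monotone shrinkage where necessary. They remark that their construction does not extend to general $Q$. Tan (2015) optimized the direction of shrinkage, keeping it independent of the data. All these constructions rest on a version of (1.2).

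We fix a closed convex cone $\mathcal K$ of nonnegative definite matrices. A *rule* is any measurable map $Y\mapsto K(Y)\in\mathcal K$. There are three main results.

1. For nonresonant cones, Theorem 5.1 decides whether some rule improves on $\hat\beta$ at the James–Stein rate. This covers Casella's ordered penalties for every design and every $Q$, and for them the criterion is a linear program.
2. For every cone, Theorem 5.2 decides the same question among regular rules, a class containing Casella's. Only common eigenvectors of the cone contribute to the right side of (1.2).
3. Theorem 6.1 gives the sharp order of the tail improvement when the shape of the penalty may vary by a factor $1+\varepsilon$. For every $Q$ and every nonscalar $Z'Z$, it yields a minimax estimator that lowers the condition number with probability one.

The impossibility statements for arbitrary rules concern the James–Stein rate. They do not exclude an improvement that is $o(|\beta|^{-2})$ along some sequence.

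Several ideas are borrowed. Tail minimaxity is due to Berger (1976), and our test functions follow Blyth (1951) and Brown (1971). The large constant in the denominator in Lemma 4.1 is a device of Stein (1956). Building a flow from random paths is familiar from electrical networks (Lyons and Peres (2016)), and the convexity of divergence inequalities was used in control theory by Prajna, Parrilo and Rantzer (2004). The Appendix uses arguments of Krener (1974) and Jurdjevic and Kupka (1981).

Section 2 gives the canonical form. Section 3 bounds the improvement in the tail, Section 4 constructs minimax rules, and Section 5 combines the two. Section 6 treats conditioning.

## 2. The Canonical Form

Put $\Sigma=(Z'Z)^{-1}$ and $W=\Sigma Q\Sigma$, and define

$$x=W^{-1/2}\hat\beta,\qquad \theta=W^{-1/2}\beta,\qquad S=W^{-1/2}\Sigma W^{-1/2},\qquad M=W^{1/2}KW^{1/2}.$$

Let $\mathcal M$ be the cone of matrices $M$ obtained from $\mathcal K$. Let $t$ be the residual sum of squares divided by $m+2$. Then $x\sim N(\theta,\sigma^2S)$ is independent of the residuals, and the loss is $|S^{-1}(\delta-\theta)|^2/\sigma^2$. The estimator (1.1) becomes

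$$\delta=(I+SM)^{-1}x=x-SV,\qquad V=M\delta=(I+MS)^{-1}Mx. \tag{2.1}$$

The two inverses are conjugate, through $S^{\pm1/2}$, to contractions. They are therefore bounded uniformly in $M$, and $|V|\le C|x|$.

Let the *gain* $G(\theta,\sigma)$ be the risk of $x$ minus the risk of $\delta$. A rule is minimax exactly when $G\ge0$. At $\sigma=1$, writing $\bar V(\theta)=E_\theta V$, we have

$$G(\theta)=E\{2(x-\theta)'S^{-1}V-|V|^2\}=2\operatorname{div}\bar V(\theta)-E|V|^2. \tag{2.2}$$

**Definition 2.1:** The *tail gain* of a rule is $\gamma=\liminf_{|\theta|\to\infty}|\theta|^2G(\theta,1)$. The rule is *strongly minimax* if, for some $c>0$ and all $\theta,\sigma$,

$$G(\theta,\sigma)\ge c/(1+|\theta|^2/\sigma^2).$$

**Definition 2.2:** A rule is *regular* if there is a continuous matrix function $A$ on the unit sphere such that, uniformly as $|x|^2/t\to\infty$,

$$M=(t/|x|^2)\{A(x/|x|)+o(1)\}.$$

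Casella's rules are regular, because his function $r$ is bounded and monotone.

**Definition 2.3:** The cone $\mathcal M$ is *nonresonant* if either its matrices commute, or its linear span contains a matrix whose eigenvalue differences $h_i-h_j$, $i\ne j$, are all distinct.

If $I\in\mathcal K$, then $W\in\mathcal M$. The map $\Sigma\mapsto\Sigma Q\Sigma$ is a diffeomorphism of the positive definite matrices, so $W$ has distinct eigenvalue differences for almost every $Z'Z$. For such a design, every $\mathcal K$ containing $I$ gives a nonresonant cone.

Since the matrices are symmetric, there is an orthogonal decomposition $\mathbb R^p=B_1\oplus\dots\oplus B_J$ into minimal subspaces invariant under $\mathcal M$. We call these *blocks*, and put

$$p_j=\dim B_j,\qquad \mu_j(M)=\lambda_{\max}(M|B_j).$$

Let $\mathcal E$ be the span of the common eigenvectors of $\mathcal M$, with $\lambda_{\max}(M|\mathcal E)=0$ when $\mathcal E=\{0\}$. The two criteria are as follows.

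**Condition (B).** For some $M_1,\dots,M_N\in\mathcal M$, the numbers $v_j=\sum_i\mu_j(M_i)$ satisfy

$$\sum_jp_jv_j>2\max_jv_j.$$

**Condition (E).** Some $M\in\mathcal M$ has rank at least 3 and satisfies

$$\operatorname{tr}M>2\lambda_{\max}(M|\mathcal E).$$

For a single ray, both reduce to (1.2).

Below, $c$ and $C$ denote positive constants that may change from line to line. An inequality holds *weakly* if it holds against all nonnegative $C^1$ functions with compact support in $\mathbb R^p\setminus\{0\}$.

## 3. Bounds on the Tail Gain

The first lemma assumes no smoothness of the rule. It applies the constraint at the estimate $\delta$, where the identity $V=M\delta$ is exact.

**Lemma 3.1:** Let $u\ge0$ be $C^1$ with compact support in $\mathbb R^p\setminus\{0\}$. Let $\xi$ be a bounded continuous vector field with $\xi(z)'Mz\ge0$ for all $z$ and all $M\in\mathcal M$. Every rule with $\gamma>0$ satisfies

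$$\gamma\int\frac{u^2}{|z|^2}\,dz\le4\int|\nabla u-\xi|^2\,dz. \tag{3.1}$$

*Proof:* Multiply (2.2) at $\theta=Rz$ by $R^2u(z)^2$ and integrate by parts:

$$\int u^2R^2G(Rz)\,dz=\int E_{Rz}\{-4Ru\,\nabla u\cdot V-R^2u^2|V|^2\}\,dz.$$

Since $\xi(\delta/R)\cdot V\ge0$, the right side does not decrease when $\nabla u(z)$ is replaced by $\nabla u(z)-\xi(\delta/R)$. Completing the square bounds it by

$$4\int_{\operatorname{supp}u}E_{Rz}|\nabla u(z)-\xi(\delta/R)|^2\,dz.$$

For large $R$ the gain is nonnegative on $R\operatorname{supp}u$, so $E|\delta-\theta|^2$ is bounded there. Hence $\delta/R\to z$ in probability, and (3.1) follows by bounded convergence. ∎

Fix a smooth nondecreasing function $h$ equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. For $\alpha>0$ put

$$\zeta_N(z)=|z|^{-\alpha}\{1-h(|z|/N)\},\qquad\text{so that}\qquad|\nabla\zeta_N|\le|z|^{-\alpha-1}(\alpha+C1_{\{|z|\ge N\}}). \tag{3.2}$$

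**Lemma 3.2:** Let $w\ge0$ be $C^1$, zero near the origin and not identically zero. Suppose that $Mz\cdot\nabla w\ge0$ for all $M\in\mathcal M$, and that $\int w^2|z|^{-2-2\alpha}dz<\infty$ for all $\alpha>0$. Then every rule has $\gamma\le0$.

*Proof:* If $\gamma>0$, apply Lemma 3.1 with $u=w\zeta_N$ and $\xi=\zeta_N\nabla w$. Letting $N\to\infty$ gives $\gamma\le4\alpha^2$ for every $\alpha>0$, a contradiction. ∎

**Theorem 3.1:** For any cone, if (B) fails then every rule has $\gamma\le0$.

*Proof:* As $v$ ranges over the sums in (B), the vectors $(\sum_jp_jv_j-2v_l)_{l\le J}$ form a convex cone that misses the open positive orthant. Separation gives a probability vector $\pi$ with

$$\sum_j(2\pi_j-p_j)\mu_j(M)\ge0\qquad(M\in\mathcal M).$$

Writing $z_j$ for the component of $z$ in $B_j$, define

$$w(z)=\prod_j|z_j|^{\pi_j-p_j/2}\,h(|z_j|). \tag{3.3}$$

Because $h'\ge0$ and $M$ is nonnegative definite,

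$$Mz\cdot\nabla w^2\ge w^2\sum_j(2\pi_j-p_j)\frac{z_j'Mz_j}{|z_j|^2}\ge w^2\sum_j(2\pi_j-p_j)\mu_j(M). \tag{3.4}$$

For the second inequality, the quotient equals $\mu_j(M)$ if $p_j=1$. If $p_j\ge2$, the quotient is at most $\mu_j(M)$ and its coefficient is nonpositive. Also, for $R\ge2$,

$$\int_{|z|\le R}w^2\le C\prod_j\int_1^Rr^{2\pi_j-1}dr\le CR^2(\log R)^J. \tag{3.5}$$

Lemma 3.2 now applies. ∎

**Theorem 3.2:** For any cone, if (E) fails then every regular rule satisfies

$$\gamma\le-\Big(\frac m{m+2}\Big)^2\min_{|\omega|=1}|A(\omega)\omega|^2. \tag{3.6}$$

*Proof:* Suppose first that all matrices in $\mathcal M$ have rank at most 2. The range of a sum of nonnegative definite matrices is the sum of their ranges, so all the ranges lie in one plane. The minimum in (3.6) is then zero. Apply Lemma 3.2 with $w$ a compactly supported function of the component orthogonal to that plane, vanishing near zero.

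Otherwise $\mathcal M$ contains a matrix of rank at least 3. By adding small multiples of it, we see that $\operatorname{tr}M\le2\lambda_{\max}(M|\mathcal E)$ throughout $\mathcal M$. In particular $\mathcal E\ne\{0\}$.

Split $\mathcal E$ into orthogonal lines of common eigenvectors. The corresponding eigenvalues $\mu_j(M)$ are linear in $M$, so separation gives a probability vector $\pi$ with $\operatorname{tr}M\le2\sum\pi_j\mu_j(M)$ on $\mathcal M$. Define $w$ on $\mathcal E$ by (3.3), with all $p_j=1$. By (3.4),

$$Mz\cdot\nabla w^2\ge w^2\operatorname{tr}(M|\mathcal E^\perp),\qquad z\in\mathcal E. \tag{3.7}$$

Put $\bar A(z)=\frac m{m+2}A(z/|z|)$, which lies in $\mathcal M$. At $\theta=Rz$, the event $\{|x-\theta|\le R^{1/2},\ t\le R^{1/2}\}$ fails with probability smaller than any power of $1/R$. Regularity, (2.1) and the bound $|V|\le C|x|$ therefore give

$$R\,\bar V(Rz)\to\bar A(z)z/|z|^2,$$

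locally uniformly in $z\ne0$. If (3.6) were false, then (2.2) and $E|V|^2\ge|\bar V|^2$ would give an $a>0$ such that

$$a\int\frac f{|z|^2}\le-2\int\frac{\nabla f\cdot\bar Az}{|z|^2} \tag{3.8}$$

for all nonnegative test functions $f$.

Write $z=(z_0,y)\in\mathcal E\oplus\mathcal E^\perp$. Take $f=g(z_0)\psi_\eta(y)$, where $\psi_\eta$ is a smooth compactly supported probability density rescaled to width $\eta$. This factor is omitted if $\mathcal E=\mathbb R^p$. The matrices $\bar A(z)$ are continuous in $z$ and preserve both subspaces. For a constant matrix $B$ we have $\int\nabla\psi_\eta\cdot By\,dy=-\operatorname{tr}B$. Letting $\eta\to0$ in (3.8) thus gives

$$a\int_{\mathcal E}\frac g{|z|^2}\le2\int_{\mathcal E}\frac{g\operatorname{tr}(\bar A|\mathcal E^\perp)-\nabla g\cdot\bar Az}{|z|^2}.$$

Choose $g=w^2\zeta_N^2$. By (3.7), the right side is at most $C\int_{\mathcal E}w^2|\nabla\zeta_N^2|/|z|$. Letting $N\to\infty$ and using (3.2) and (3.5), we obtain $a\le C\alpha$ with $C$ independent of $\alpha$. This is impossible for small $\alpha$. ∎

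## 4. Construction of Minimax Rules

We first reduce the construction to an inequality for a homogeneous vector field.

**Lemma 4.1:** Let $A$ be a bounded measurable map from the unit sphere into $\mathcal M$, and put $F(z)=A(z/|z|)z/|z|^2$. Suppose that, weakly,

$$2\operatorname{div}F\ge|F|^2+a/|z|^2,\qquad a>0. \tag{4.1}$$

Then for all sufficiently large $L$, the rule

$$M=\frac{A(x/|x|)}{L+|x|^2/t} \tag{4.2}$$

satisfies $G(\theta,\sigma)\ge a/\{4(L+|\theta|^2/\sigma^2)\}$ for all $\theta,\sigma$.

*Proof:* By scale invariance take $\sigma=1$. Put $z=x/\sqrt t$, $\omega=x/|x|$ and $V_1=Mx$. Then $V_1=\sqrt t\,\chi(z)F(z)$, where $\chi=|z|^2/(L+|z|^2)$. Since $\nabla\chi\cdot F\ge0$,

$$2\operatorname{div}_xV_1\ge\frac{|A\omega|^2+a}{L+|z|^2},\qquad|V_1|^2\le\frac{t\,|A\omega|^2}{L+|z|^2}.$$

For fixed $t$ the field $V_1$ is bounded. Cutoffs at zero and infinity therefore allow the first inequality to be integrated against a normal density.

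Let $t^*\sim\chi^2_{m+2}/(m+2)$ be independent of $x$, so that $E\{t\varphi(t)\}=\frac m{m+2}E\varphi(t^*)$. Then

$$G_1:=E\{2(x-\theta)'S^{-1}V_1-|V_1|^2\}\ge\frac m{m+2}\,E\,\frac{a+(1-t^*)|A\omega|^2}{Lt^*+|x|^2}.$$

Given $x$, both $1-t^*$ and $(Lt^*+|x|^2)^{-1}$ decrease in $t^*$, and $Et^*=1$. The term containing $1-t^*$ thus has nonnegative expectation. By Jensen's inequality,

$$G_1\ge\frac a{3(L+|\theta|^2+\operatorname{tr}S)}. \tag{4.3}$$

By (2.1), $V-V_1=-(I+MS)^{-1}MSV_1$. For $L\ge1$ it follows that

$$|V-V_1|\le C\sqrt t\,(L+|z|^2)^{-3/2},\qquad\big||V|^2-|V_1|^2\big|\le Ct\,(L+|z|^2)^{-2}.$$

Moreover, $L+|\theta|^2\le(1+2t+2|x-\theta|^2)(L+|z|^2)$. Hence

$$|G-G_1|\le CL^{-1/2}/(L+|\theta|^2),$$

with $C$ independent of $L$ and $\theta$. Together with (4.3), this proves the lemma. ∎

If $A$ is bounded and $\operatorname{div}F\ge c/|z|^2$ weakly, then a small multiple of $A$ satisfies (4.1). It therefore suffices to construct such an $A$.

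**Theorem 4.1:** If $\mathcal M$ is nonresonant and (B) holds, there is a strongly minimax rule.

*Proof:* We release mass at every point and move it along solutions of $\dot z=Mz$. The divergence of the resulting flow is the initial density minus the final density. We arrange for the final density to be much smaller.

Let $\Omega$ be the product of the unit spheres of the blocks. Almost every $z$ has coordinates $(y,\omega)\in\mathbb R^J\times\Omega$, where $y_j=\log|z_j|$ and $\omega_j=z_j/|z_j|$. In these coordinates,

$$\nu(dz):=\frac{dz}{|z|^2}=q(y)\,dy\,d\omega,\qquad q(y)=\frac{\exp(\sum_jp_jy_j)}{\sum_je^{2y_j}}.$$

Take $M_1,\dots,M_N$ and $v$ from (B), and put $\kappa=\sum p_jv_j-2\max v_j>0$. The function $\log q$ is Lipschitz, and

$$q(y-\tau v)\le e^{-\kappa\tau}q(y),\qquad\tau\ge0. \tag{4.4}$$

A *control* is a piecewise constant function $M(s)\in\mathcal M$ on a finite interval. It moves $z$ by $\dot z=M(s)z$. The motion of $\omega$ and the increment of $y$ do not depend on the initial $y$. Lemma 2, Appendix, supplies a random *spreading step* of bounded duration. From any starting point, this step leaves $\omega$ with a density bounded by a fixed constant.

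Form a random control as follows. Spread, then apply $M_1$ for time $\tau$. Spread again, then apply $M_2$ for time $\tau$. Continue through $M_N$, and finish with one more spreading step.

Let $e_{ij}$ be a leading unit eigenvector of $M_i|B_j$. Let $\mathcal G$ be the event that, for all $i$ and $j$, we have $|e_{ij}'\omega_j|\ge\eta$ at the start of the run of $M_i$. By the density bound we can fix $\eta>0$, independently of $\tau$ and the starting point, so that $P(\mathcal G)\ge1/2$.

On $\mathcal G$, the run of $M_i$ increases $y_j$ by an amount between $\tau\mu_j(M_i)+\log\eta$ and $\tau\mu_j(M_i)$. The spreading steps change $y$ by bounded amounts. The total increment $\Delta$ of $y$ therefore satisfies

$$|\Delta-\tau v|\le C\quad\text{on }\mathcal G, \tag{4.5}$$

with $C$ independent of $\tau$.

Define a matrix-valued measure $\Lambda$ by

$$\int\varphi\,d\Lambda=\int\nu(dz)\,E_z\Big\{1_{\mathcal G}\int\varphi(z(s))M(s)\,ds\Big\}.$$

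Given the auxiliary uniform variables in the spreading steps, the control belongs to a finite list whose length is bounded. For fixed $\tau$, the durations, the matrices $M(s)$, the linear flow maps and their inverses are uniformly bounded. Each such flow map carries $\nu$ to a measure bounded by $C_\tau\nu$. Thus $\Lambda$ has a bounded density $A$ with respect to $\nu$.

This density lies in $\mathcal M$ because the cone is closed and convex. It may be taken homogeneous of degree zero because the construction commutes with dilations.

Put $F=Az/|z|^2$. For a test function $\varphi\ge0$, integration along the paths gives

$$-\int\nabla\varphi\cdot F\,dz=\int\varphi(z)P_z(\mathcal G)\,\nu(dz)-\int E_z\{1_{\mathcal G}\varphi(z_{\rm end})\}\,\nu(dz).$$

The first term is at least $\frac12\int\varphi\,d\nu$. After a translation in $y$, the subtracted integral equals

$$\int_\Omega E_\omega\Big\{1_{\mathcal G}\int q(y-\Delta)\,\varphi(y,\omega_{\rm end})\,dy\Big\}d\omega\le Ce^{-\kappa\tau}\int\varphi\,d\nu.$$

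Here we used (4.4), (4.5) and the density bound for the last spreading step, so $C$ is independent of $\tau$. For large $\tau$ we obtain $\operatorname{div}F\ge1/(4|z|^2)$, and Lemma 4.1 applies. ∎

Under (E) there is a smooth and explicit construction.

**Theorem 4.2:** For any cone satisfying (E), there is a regular strongly minimax rule.

*Proof:* Let $M_0$ satisfy (E), with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and trace $T$. If $T>2\lambda_1$, take $A=M_0$, for which $\operatorname{div}F\ge(T-2\lambda_1)/|z|^2$.

Suppose that $T\le2\lambda_1$. The rank assumption gives $T>\lambda_1+\lambda_2$, so $\lambda_1$ is simple. By (E), its eigenvector $e$ is not in $\mathcal E$. Choose $M_1\in\mathcal M$ such that $M_1e$ is not a multiple of $e$, and put $M(u)=M_0+uM_1$.

For small $u$, the leading unit eigenvector $e(u)$ of $M(u)$ is smooth. Differentiating its eigenvalue equation shows that its derivative at zero is nonzero. We may therefore fix $\alpha\in(0,1)$ and $u_0,\kappa>0$ such that, on $[0,u_0]$,

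$$T(u)-(2-\alpha)\lambda_1(u)-\alpha\lambda_2(u)\ge\kappa,\qquad\sin\angle(e(u),e(\tilde u))\ge c|u-\tilde u|.$$

Let $P_u$ be the projection onto $e(u)^\perp$. For $0<\eta\le1$ define

$$\rho_u(z)=|z|^{\alpha-2}(\eta^2|z|^2+|P_uz|^2)^{-\alpha/2},\qquad A(\omega)=\int_0^{u_0}\rho_u(\omega)M(u)\,du.$$

On the unit sphere, with $r_u=|P_uz|$, differentiation gives

$$\operatorname{div}\{\rho_uM(u)z\}\ge\rho_u\Big\{T(u)-(2-\alpha)\lambda_1(u)-\alpha\frac{\eta^2\lambda_1(u)+r_u^2\lambda_2(u)}{\eta^2+r_u^2}\Big\}\ge\frac\kappa{\sqrt2}-\frac{C\eta^2}{(\eta^2+r_u^2)^{1+\alpha/2}}.$$

Let $u_*$ minimize $r_u$. The sine of the angle is a metric on lines, so $2r_u\ge r_u+r_{u_*}\ge c|u-u_*|$. The subtracted term therefore has integral at most $C\eta^{1-\alpha}$, uniformly in $z$.

For small $\eta$ this gives $\operatorname{div}F\ge\kappa u_0/(2|z|^2)$, and Lemma 4.1 applies. Since $A$ is smooth, the rule (4.2) is regular. ∎

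## 5. Necessary and Sufficient Conditions

**Theorem 5.1:** For a nonresonant cone, the following are equivalent:

i) some rule has positive tail gain;

ii) some rule is strongly minimax;

iii) condition (B) holds.

**Theorem 5.2:** For an arbitrary cone, the following are equivalent:

i) some regular rule has positive tail gain;

ii) some regular rule is strongly minimax;

iii) condition (E) holds.

If (E) fails, no regular rule with $A(\omega)\omega\ne0$ for all $\omega$ is minimax.

*Proof of both theorems:* In each case ii) implies i) by definition. Theorems 3.1 and 3.2 show that i) implies iii), and Theorems 4.1 and 4.2 show that iii) implies ii). The last assertion follows from (3.6). ∎

For generalized ridge regression, the blocks can be read from $W$.

**Corollary 5.1:** Let $\mathcal K$ consist of diagonal matrices and have nonempty interior among them. Then Theorem 5.1 applies for every $Z$ and $Q$. The blocks correspond to the connected components of the graph with edges $\{i,l\}$ for $W_{il}\ne0$, and

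$$\mu_j=\lambda_{\max}(W_{[j]}K_{[j]}),$$

where $[j]$ denotes the principal submatrix on the $j$th component. If $\mathcal K$ has finitely many generators, it suffices in (B) to take nonnegative multiples of them, so (B) is a linear feasibility problem.

*Proof:* For $K=\operatorname{diag}(R,R^2,\dots,R^p)$, the eigenvalues of $M$ lie within fixed factors of $R,\dots,R^p$. Their differences are distinct for large $R$, which proves nonresonance.

The span of $\mathcal M$ is spanned by the matrices $w_iw_i'$, where $w_i$ are the columns of $W^{1/2}$. A subspace is invariant exactly when each $w_i$ lies in it or is orthogonal to it. Since $w_i'w_l=W_{il}$, this identifies the blocks.

Finally, $\mu_j$ is sublinear, and it is linear when $p_j=1$. Splitting a matrix into multiples of generators can therefore change only those $v_j$ with $p_j\ge2$, and can only increase them. This does not decrease any of the quantities $\sum_jp_jv_j-2v_l$. ∎

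Now work in principal axes, with $\Sigma=D$ and $d_1\ge\dots\ge d_p$. Casella's stability requirement corresponds to the cone

$$k_1\ge k_2\ge\dots\ge k_p\ge0. \tag{5.1}$$

If $Q=I$, condition (B) becomes $\sum d_i^2>2d_1^2$. His obstruction therefore holds, at the James–Stein rate, for every measurable choice of ordered $k_i$.

If instead no principal axis is an eigenvector of $Q$, then $\mathcal E=\{0\}$. A regular strongly minimax rule satisfying (5.1) then exists, whatever the $d_i$. Such matrices $Q$ can be arbitrarily close to $I$.

**Example 5.1:** The two criteria can disagree for the cone (5.1). Let $p=3$, and choose $Q$ so that $DQD=1\oplus B$, where $B$ is a nondiagonal positive definite $2\times2$ matrix. The blocks have dimensions 1 and 2, and the best choice in either criterion is $K=I$. Thus

$$\text{(E)}\iff\operatorname{tr}B>1,\qquad\qquad\text{(B)}\iff2\lambda_{\max}(B)>1.$$

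If $B$ has eigenvalues $0.6$ and $0.1$, there is a strongly minimax ordered rule, although no regular ordered rule has positive tail gain.

## 6. The Cost of Conditioning

Fix a positive definite $K_0$, and consider

$$\mathcal K_\varepsilon=\{K:\ kK_0\le K\le(1+\varepsilon)kK_0\ \text{ for some }k\ge0\}.$$

For $K_0=I$ these penalties are close to ordinary ridge penalties. Let $M_0=W^{1/2}K_0W^{1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and trace $T$. When $T\le2\lambda_1$, put

$$b=\frac{2\lambda_1-T}{\lambda_1-\lambda_p}.$$

Since $p\ge3$, we have $0\le b<1$. Define

$$\phi(\varepsilon)=\begin{cases}1,&T>2\lambda_1,\\ \log^{-2}(1/\varepsilon),&T=2\lambda_1,\\ \varepsilon^b,&T<2\lambda_1.\end{cases}$$

**Theorem 6.1:** There are $c,C>0$, depending only on $Z$, $Q$ and $K_0$, such that for $0<\varepsilon\le1/2$:

i) every rule with values in $\mathcal K_\varepsilon$ has $\gamma\le C\phi(\varepsilon)$;

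ii) some strongly minimax rule with values in $\mathcal K_\varepsilon$ has $\gamma\ge c\phi(\varepsilon)$ and is nonzero with probability one.

*Proof:* Lemma 3.1 with $\xi=0$ bounds $\gamma$ by a constant. If $T>2\lambda_1$, a small multiple of $A=M_0$ proves ii). The cones increase with $\varepsilon$, so it remains to treat $T\le2\lambda_1$ and small $\varepsilon$. Choose coordinates in which $M_0$ is diagonal.

*Part i).* Suppose that $\gamma>0$. Put $e(z)=M_0z/|M_0z|$ and $\varepsilon_1=\varepsilon\lambda_1/\lambda_p\le1/2$. For $M$ in the cone, $Mz$ is a nonnegative multiple of a vector within $\varepsilon_1$ of $e(z)$. Consequently

$$\xi=\nabla u+2\{(e\cdot\nabla u)_-+\varepsilon_1|\nabla u|\}\,e$$

is admissible in Lemma 3.1, and

$$\gamma\int\frac{u^2}{|z|^2}\le C\int\{(e\cdot\nabla u)_-^2+\varepsilon^2|\nabla u|^2\}. \tag{6.1}$$

Let $a_j=\lambda_j/\lambda_1$ and $a=\sum_{j\ge2}a_j$, so that $2a_p\le a\le1$. Take

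$$u(z)=\zeta(z_1)\prod_{j\ge2}\psi(z_jz_1^{-a_j}).$$

Here $\psi\ge0$ is a fixed smooth bump on $[-1,1]$, and $\zeta\ge0$ is smooth with compact support in $[1,\infty)$.

The arguments of $\psi$ are constant along $\dot z=M_0z$. On the support of $u$ we therefore have

$$(e\cdot\nabla u)_-\le C(\zeta')_-,\qquad|\nabla u|\le C(|\zeta'|+\zeta z_1^{-a_p}),\qquad|z|\le\sqrt p\,z_1.$$

The cross-section at $z_1=r$ has volume proportional to $r^a$, so (6.1) becomes

$$\gamma\int\zeta^2r^{a-2}dr\le C\int\{(\zeta')_-^2+\varepsilon^2(\zeta')^2+\varepsilon^2\zeta^2r^{-2a_p}\}\,r^a\,dr. \tag{6.2}$$

If $a<1$, put $R=\varepsilon^{-1/(1-a_p)}$. Let $\zeta$ rise on $[1,2]$, equal 1 on $[2,R]$, and fall on $[R,2R]$ with slope $O(1/R)$. Then (6.2) gives

$$\gamma\le C(R^{a-1}+\varepsilon^2+\varepsilon^2R^{a+1-2a_p})\le C\varepsilon^b.$$

If $a=1$, put $l=\log(1/\varepsilon)$ and $\zeta(r)=g(l^{-1}\log r)$, with $g$ a fixed bump on $[0,1]$. Then (6.2) gives $\gamma l\le C(l^{-1}+\varepsilon^{2a_p})$, and hence $\gamma\le Cl^{-2}$.

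*Part ii).* Put $\Delta=\lambda_1-\lambda_p$, $\ell(z)=|z_p|/|z|$ and $\mu(z)=z'M_0z/|z|^2$. For $0\le\alpha<1$,

$$|z|^2\operatorname{div}\{|z|^{-2}\ell^{-\alpha}M_0z\}=\ell^{-\alpha}\{\Delta(\alpha-b)+(2-\alpha)(\lambda_1-\mu)\}. \tag{6.3}$$

This holds weakly across the hyperplane $z_p=0$. To see this, replace $\ell^2$ by $\ell^2+\eta^2$, note that $|M_0z\cdot\nabla\ell^2|\le C\ell^2$, and use dominated convergence.

We remove the singularity by averaging over small rotations. Let $f$ be uniform on the spherical cap of radius $c_0\varepsilon$ about the last coordinate vector. Let $U$ be the plane rotation taking that vector to $f$. For a small fixed $c_0$, the matrix $UM_0U'$ lies between $(1-\varepsilon/3)M_0$ and $(1+\varepsilon/3)M_0$, so it belongs to the cone.

For a unit vector $\omega$, the slab $|f'\omega|\le r$ occupies a fraction at most $Cr/\varepsilon$ of the cap. Put $X=\varepsilon/\ell(U'\omega)$. For each $\alpha_0<1$ it follows that

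$$EX^\alpha\le C\qquad\text{uniformly in }\omega,\ \varepsilon\text{ and }0\le\alpha\le\alpha_0. \tag{6.4}$$

Suppose first that $b>0$. Put $\kappa=\min\{b,(1-b)/2\}$ and

$$\rho=\ell^{-b}-\tfrac12+\varepsilon^\kappa\ell^{-b-\kappa}\ \ge\ \tfrac12.$$

Since $(2-b)\ell^{-b}\ge1$, three applications of (6.3) give

$$|z|^2\operatorname{div}\{|z|^{-2}\rho M_0z\}\ge\Delta b/2+\Delta\kappa\,\varepsilon^\kappa\ell^{-b-\kappa}.$$

Define

$$A(\omega)=c_1\varepsilon^bE\{\rho(U'\omega)\,UM_0U'\},\qquad H(\omega)=EX^{b+\kappa}.$$

Averaging the preceding inequality yields

$$|z|^2\operatorname{div}F\ge c_1\Delta(b\varepsilon^b/2+\kappa H).$$

By (6.4), $H$ is bounded. Hölder's inequality and $\kappa\le b$ then give

$$\|A\|\le c_1\lambda_1(H^{b/(b+\kappa)}+H)\le Cc_1H^{1/2}.$$

For a small $c_1$ independent of $\varepsilon$, inequality (4.1) therefore holds with constant $c_1\Delta b\varepsilon^b$.

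If $b=0$, put $\alpha=1/\log(1/\varepsilon)$ and

$$A(\omega)=c_1\alpha E\{\ell(U'\omega)^{-\alpha}\,UM_0U'\}.$$

By (6.4), $1\le E\ell(U'\omega)^{-\alpha}\le C$. Hence $\|A\|\le Cc_1\alpha$, while (6.3) gives $|z|^2\operatorname{div}F\ge c_1\Delta\alpha^2$. For small $c_1$, inequality (4.1) holds with constant $c_1\Delta\alpha^2$.

In both cases $A$ is positive definite, and Lemma 4.1 completes the proof. ∎

**Corollary 6.1:** Let $Q$ be any positive definite matrix, and suppose that the condition number of $Z'Z$ exceeds $1+\varepsilon$, where $0<\varepsilon\le1/2$. With $K_0=I$, the strongly minimax rule of Theorem 6.1 strictly lowers the condition number with probability one.

*Proof:* If $kI\le K\le(1+\varepsilon)kI$ with $k>0$, the condition number of $Z'Z+K$ is at most

$$\frac{\lambda_{\max}(Z'Z)+(1+\varepsilon)k}{\lambda_{\min}(Z'Z)+k}<\frac{\lambda_{\max}(Z'Z)}{\lambda_{\min}(Z'Z)}.\qquad∎$$

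To compare with Casella's setting, take $Q=K_0=I$ and suppose that $d_1^2>\sum_{i\ge2}d_i^2$. By Theorem 3.1, penalties in $\mathcal K_\varepsilon$ that are diagonal in the principal axes give no positive tail gain until $1+\varepsilon$ exceeds $d_1^2/\sum_{i\ge2}d_i^2$. This ratio can be arbitrarily large. Without the diagonal restriction, every $\varepsilon>0$ suffices, and the best tail gain has order $\varepsilon^b$ with

$$b=\frac{d_1^2-\sum_{i\ge2}d_i^2}{d_1^2-d_p^2}.$$

The constants depend on the design, and $L$ in (4.2) depends on $\varepsilon$. The theorem does not determine the best gain near $\beta=0$.

## Appendix: Lemmas on Blocks

**Lemma 1:** If $\mathcal M$ is nonresonant, the Lie algebra $\mathfrak g$ that it generates contains every skew-symmetric matrix supported on a single block.

*Proof:* For a commuting cone the blocks are lines, and there is nothing to prove. Otherwise let $H$ in the span of $\mathcal M$ have distinct eigenvalue differences, with orthonormal eigenvectors $e_i$.

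Join $i$ to $l$ if $e_i'Me_l\ne0$ for some $M\in\mathcal M$. Since $H$ has simple spectrum, every invariant subspace is spanned by some of the $e_i$. The blocks therefore correspond to the components of this graph.

The map $B\mapsto HB-BH$ is diagonalizable and preserves $\mathfrak g$. For $i\ne l$, its eigenspace for $h_i-h_l$ is spanned by $e_ie_l'$. Hence $\mathfrak g$ contains $e_ie_l'$ and $e_le_i'$ for every edge. Taking brackets along paths gives all $e_ie_l'$ with $i\ne l$ in one component. ∎

**Lemma 2:** Let $\mathcal M$ be nonresonant, and let $\Omega$ be the product of the unit spheres of its blocks. There is a finite Borel partition of $\Omega$ with the following property. To each cell one can assign a random control, consisting of a fixed finite sequence of matrices with durations uniform on a bounded cube, such that from every starting point in the cell the endpoint has density at most $C$ on $\Omega$.

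*Proof:* Let $d=\dim\Omega$. If $d=0$, use the empty control. Otherwise, Lemma 1 shows that the vector fields induced on $\Omega$ by $\mathcal M$, together with their brackets, span every tangent space.

For each $\omega_0$ there are then $M_1,\dots,M_d\in\mathcal M$ such that the map

$$(\tau_1,\dots,\tau_d)\mapsto e^{\tau_dM_d}\cdots e^{\tau_1M_1}\cdot\omega_0\in\Omega$$

has rank $d$ at some point with positive coordinates. We recall the argument of Krener (1974). Suppose that $k<d$ factors give rank $k$, so that their image is locally a $k$-dimensional submanifold. If all the fields were tangent to it, their brackets would be too, which is impossible. Some field is therefore not tangent at some point, and appending its flow for a small positive time gives rank $k+1$.

By the inverse function theorem, the displayed map is injective on a small cube of positive times, with Jacobian bounded below. This holds uniformly for starting points near $\omega_0$. Uniform times in that cube thus give an endpoint with bounded density. Finitely many such neighborhoods cover $\Omega$, and making them disjoint gives the partition. ∎

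## References

1. Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. *Ann. Statist.* 4, 33–50.
2. Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.
3. Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 3, 209–218.
4. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.
5. Casella, G. (1977). Minimax ridge regression estimation. Mimeograph Series 497, Department of Statistics, Purdue University. Journal version: *Ann. Statist.* 8 (1980), 1036–1056.
6. Casella, G. (1985). Condition numbers and minimax ridge regression estimators. *J. Amer. Statist. Assoc.* 80, 753–758.
7. Hoerl, A. E., and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* 12, 55–67.
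8. Jurdjevic, V., and Kupka, I. (1981). Control systems subordinated to a group action: accessibility. *J. Differential Equations* 39, 186–211.
9. Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 43–52.
10. Lyons, R., and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge University Press.
11. Maruyama, Y., and Strawderman, W. E. (2005). A new class of generalized Bayes minimax ridge regression estimators. *Ann. Statist.* 33, 1753–1770.
12. Prajna, S., Parrilo, P. A., and Rantzer, A. (2004). Nonlinear control synthesis by convex optimization. *IEEE Trans. Automat. Control* 49, 310–314.
13. Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 197–206.
14. Strawderman, W. E. (1978). Minimax adaptive generalized ridge regression estimators. *J. Amer. Statist. Assoc.* 73, 623–627.
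15. Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* 21, 574–603.
16. Thisted, R. A. (1976). *Ridge Regression, Minimax Estimation, and Empirical Bayes Methods.* Ph.D. thesis, Stanford University.
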